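# Beyond $1/\sqrt K$: The Optimal Rate of Non-Convex Federated Learning over Gaussian Channels without SNR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal convergence exponent of gradient-based federated learning (FL) when both the uplink and the downlink add white Gaussian noise of constant variance. A client only ever holds a noisy copy of the model, so we measure stationarity for the expected loss of that copy, which we call the *deployed loss*. Known dimension-free guarantees give a squared gradient norm of $\mathcal O(K^{-1/2})$ after $K$ rounds. We give an algorithm that attains $\tilde{\mathcal O}(K^{-4/7})$, with the dimension entering only through logarithms, and we prove that no algorithm has a better exponent in high dimension. The losses are only assumed smooth and non-negative. Stochastic gradients and partial participation are allowed, and neither a Lipschitz Hessian nor bounded client dissimilarity is needed. The main tool is a new regularity property of Gaussian smoothing: along a random direction, the Hessian of the deployed loss is Lipschitz with an almost dimension-free constant, simultaneously at all points. As a consequence, we find the exact trade-off between the two noise levels that preserves the rate $K^{-1/2}$.

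## I. Introduction

Federated learning trains a model on data that stays with the clients [2]. In each round the model travels from a server to the clients, and their updates travel back. Over wireless links, both messages arrive perturbed.

Upadhyay and Hashemi [1] analyzed this situation for $L$-smooth non-convex losses without bounded client dissimilarity (BCD). Let $\Delta$ be the initial loss, and let $\sigma^2$, $U^2$ and $N^2$ be the variances of the gradient, uplink and downlink noise. For $K$ steps of SGD with step size $\eta$, they bound the average of $\mathbb E\|\nabla f\|^2$ by
$$
\frac{2\Delta}{\eta K}+\eta L(\sigma^2+U^2)+L^2N^2. \tag{1}
$$
They recommend raising the signal-to-noise ratio (SNR) over time to recover the rate $1/\sqrt K$. In their Remark 2 they ask for lower bounds valid for every algorithm, and for the consequences of such bounds for SNR control.

The last term of (1) measures the gap between two objectives. A client that is sent $w$ receives $w+\nu$, both during training and when the final model is delivered. The loss that the clients incur is therefore the *deployed loss*
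$$
F(w)=\mathbb E\,f(w+\nu),\qquad\text{which satisfies}\qquad \|\nabla F-\nabla f\|\le LN. \tag{2}
$$
The clients' replies are unbiased for $\nabla F$, so SGD attains the rate $1/\sqrt K$ for $F$ without SNR control. We show that this is not optimal, and we identify the optimal rate.

### A. Related Works

Wei and Shen [3] study noise on both links for strongly convex losses, and [1] treats the non-convex case. Ang et al. [4] propose optimizing the expected performance under channel noise, which they approximate by a regularizer. Zhang, Li and Ju [5] study the objective (2) as a route to flat minima and obtain a $\Theta(1/\sqrt K)$ rate for their method.

For general smooth functions and bounded-variance noise, finding a point with gradient norm $\epsilon$ takes $\Theta(\epsilon^{-4})$ stochastic gradients [6], [7]. The two standard ways around this barrier do not work here.

First, variance reduction [8] evaluates two points with the same randomness. Channel noise is drawn afresh in every transmission.

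Second, a $\rho$-Lipschitz Hessian gives a complexity of order $\sqrt\rho\,\epsilon^{-7/2}$ [9], [10]. For $F$, however, $\rho$ is of order $L\sqrt d/N$ in dimension $d$, already for $f(w)=\frac L2\max(w_1,0)^2$. The resulting bound carries a factor $d^{1/4}$, and it is no better than SGD once $d\ge(LN/\epsilon)^2$.

The lower bounds of [7], [11] use specially designed noise and objectives that are not Gaussian smoothings, so they do not apply to our model. Lower bounds for convex optimization over a Gaussian uplink appear in [12], [13].

### B. Contributions

- We propose Denoised-SGD. It finds an $\epsilon$-stationary point of $F$ with $\tilde{\mathcal O}\big(\Delta(U^2+L^2N^2)\sqrt{L/N}\,\epsilon^{-7/2}\big)$ transmissions, to leading order (Theorem 1). Data noise and heterogeneity affect only lower-order terms.
- We prove that every algorithm needs $\Omega\big(\Delta U^2\sqrt{L/N}\,\epsilon^{-7/2}\big)$ transmissions in high dimension (Theorem 2). The exponents match for all fixed $U,N>0$. When $U\ge LN$, the leading terms match in every parameter, up to logarithms.
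- We show that $\nabla^2F$, applied to a random vector, is Lipschitz with constant $\tilde{\mathcal O}(L/N)$ uniformly over $\mathbb R^d$ (Lemma 1).
- We determine how much uplink noise the rate $1/\sqrt K$ tolerates at each level of downlink noise (Corollary 1).

## II. Preliminaries and System Model

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_if_i$. A *sample* $\xi$ consists of a uniformly random client and a random mini-batch of its data. Its loss is $f_\xi$. Training is a sequence of *exchanges*, each with three steps.

### A. Noisy downlink communication

The server chooses a point $w$ and either a fresh sample or one drawn earlier. The client that owns the sample receives $w+\nu$.

### B. Client level computation

The client computes $\nabla f_\xi(w+\nu)$.

### C. Noisy uplink communication

The server receives
$$
\nabla f_\xi(w+\nu)+e. \tag{3}
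$$
This is the Noisy-SGD oracle of [1]. An *algorithm* is any randomized rule that chooses the queries and the output $\hat w$ from past replies. We count the number $Q$ of exchanges, so $K$ rounds with $r$ clients correspond to $Q=rK$.

### D. Main assumptions

**Assumption 1 (Smoothness).** Every $f_\xi$ has an $L$-Lipschitz gradient.

**Assumption 2 (Non-negativity).** Every $f_i$ is non-negative, and $f(w_0)\le\Delta$ at the initial point $w_0$.

**Assumption 3 (Bounded variance).** Given the client $i$, the gradient $\nabla f_\xi(w)$ has mean $\nabla f_i(w)$ and variance at most $\sigma^2$.

**Assumption 4 (Noise model).** The noises $\nu\sim\mathcal N(0,\frac{N^2}dI)$ and $e\sim\mathcal N(0,\frac{U^2}dI)$ are drawn independently in every exchange.

These are the assumptions of [1], specialized to white Gaussian noise. We also assume $LN^2\le\Delta$, which can be arranged by enlarging $\Delta$. Put
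$$
V^2=U^2+L^2N^2,\qquad \Sigma^2=V^2+\sigma^2+L\Delta,\qquad F_\xi(w)=\mathbb E_\nu f_\xi(w+\nu).
$$
The functions $F_\xi$ and $F$ are $L$-smooth, $F\ge0$, and $F(w_0)\le\frac32\Delta$. As in [1], [14], non-negativity replaces BCD: it gives $\|\nabla f_i\|^2\le2Lf_i$, and hence
$$
\mathbb E\|\nabla F_\xi(w)\|^2\le2LF(w)+\sigma^2. \tag{4}
$$

Call a random vector $X$ *$a$-diffuse* if $\mathbb E\exp\langle h,X\rangle\le\exp(a^2\|h\|^2/2d)$ for all $h\in\mathbb R^d$. Such a vector has mean zero and $\mathbb E\|X\|^2\le a^2$. By Gaussian concentration for Lipschitz functions, the reply (3) equals $\nabla F_\xi(w)$ plus a vector that is $V$-diffuse given $\xi$ and the past.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

## III. Denoised-SGD: Tight Analysis

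### A. Upper bound

The algorithm runs SGD with batches that are too small to make the iterates $\epsilon$-stationary. The iterates nevertheless equal a nearly noiseless gradient descent path plus a linear response to the channel noise. The algorithm reconstructs this response at one random step and subtracts it. Sampling noise is handled by snapshots, as in [15].

For a large absolute constant $C_0$, set
$$
T=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\quad t=\Big\lfloor\sqrt{\frac{LN}\epsilon}\Big\rfloor,\quad \tau=\min\Big\{T,\Big\lfloor\Big(\frac\Sigma\epsilon\Big)^{2/3}\Big\rfloor\Big\},\quad \gamma=\frac1{8t^2},\quad J=8t^3,
$$
$$
\Lambda=\log(2dT),\qquad b=\Big\lceil C_0\Big(\frac{\Lambda^3V^2}{\epsilon^2t}+\frac{\Sigma^2}{\epsilon^2\tau}\Big)\Big\rceil .
$$
A call $\mathrm{Diff}(x,x')$ draws $b$ fresh samples, queries each at $x$ and at $x'$, and returns the average difference of the replies.

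For $j\ge-1$, define windows and weights
$$
W_j=\{jt,\dots,jt+2t-1\},\qquad \omega_k^j=(1-|k/t-j-1|)_+ .
$$
Each $k\ge0$ lies in two windows, whose weights sum to one. Sequences of vectors indexed by $W_j$ are read cyclically. The operator $\Pi$ subtracts the mean of such a sequence, and $(Dy)_k=y_{k+1}-y_k$. The operator $D$ is invertible on zero-mean sequences.

> **Algorithm 1: Denoised-SGD**
>
> 1. Draw $k^*$ uniformly from $\{0,\dots,T-1\}$. Set $x_k=w_0$ for $k\le0$ and $\hat\zeta_k=0$ for $k<0$.
> 2. **Descent.** For $k=0,\dots,T+2t-1$:
>    - If $\tau$ divides $k$, set $\tilde x=x_k$, and let $\tilde g$ be the average of $b\tau$ replies at $\tilde x$ on fresh samples.
>    - Compute $g_k=\mathrm{Diff}(x_k,\tilde x)$ and set $x_{k+1}=x_k-(\tilde g+g_k)/(2L)$.
>    - If $|k-k^*|<2t$, repeat this call $t$ times on the same samples. Let $\hat\zeta_k$ be $g_k$ minus the average of the repeats.
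> 3. **Denoising.** For each of the two windows $W_j$ containing $k^*$, set $y^0=0$. For $l=0,\dots,J-1$:
>    - Compute $\hat G_k=t\cdot\mathrm{Diff}(x_{jt}+y^l_k/t,\;x_{jt})$ for all $k\in W_j$.
>    - Set $y^{l+1}=(1-\gamma)y^l-\frac\gamma{2L}D^{-1}\Pi(\hat G+\hat\zeta)$.
>
>    Let $\bar y^j$ be the average of $y^0,\dots,y^{J-1}$.
> 4. **Output** $\hat w=x_{k^*}-\sum_j\omega^j_{k^*}\bar y^j_{k^*}$.

**Theorem 1 (Smooth non-convex case for Denoised-SGD).** *Let Assumptions 1–4 hold, with $LN^2\le\Delta$ and $0<\epsilon\le LN$. With probability at least $0.9$, Algorithm 1 returns a point with $\|\nabla F(\hat w)\|\le C\epsilon$. Its number of exchanges is*
$$
Q=\mathcal O\bigg(\underbrace{\Lambda^3\,\frac{\Delta(U^2+L^2N^2)\sqrt{L/N}}{\epsilon^{7/2}}}_{\text{Term I}}+\underbrace{\frac{L\Delta\,\Sigma^{4/3}}{\epsilon^{10/3}}+\frac{\Sigma^2}{\epsilon^2}}_{\text{Term II}}\bigg).
$$

**Remark 1.** The range $\epsilon\le LN$ is the range below the floor in (1). Term I dominates as $\epsilon\to0$. Up to logarithms, it improves on the SGD bound $L\Delta V^2/\epsilon^4$ by the factor $\sqrt{LN/\epsilon}$.

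*Proof.* Dividing all losses and replies by $L$, we take $L=1$. The parameters satisfy
$$
t^4\le T,\qquad \epsilon^2t^2\le\Delta,\qquad \epsilon^2T\le2\Delta,\qquad b\ge cC_0\Big(t^2+\tau^2+\frac{\Sigma^2}{\epsilon^2\tau}\Big). \tag{5}
$$
The algorithm makes $\mathcal O((T+t^4)b)=\mathcal O(Tb)$ exchanges, which is the stated count. In the rest of the proof, the constants $C$ do not depend on $C_0$.

Each call decomposes as
$$
\mathrm{Diff}(x,x')=\nabla F(x)-\nabla F(x')+\pi+\zeta .
$$
Given the past, the sampling error $\pi$ has mean zero and $\mathbb E\|\pi\|^2\le\|x-x'\|^2/b$. The channel error $\zeta$ is $v$-diffuse, where $v^2=2V^2/b$.

Write $\pi_k,\zeta_k$ for the errors in $g_k$, with $\zeta_k=0$ for $k<0$. Write $\pi^l_k,\zeta^l_k$ for the errors in sweep $l$ of the denoising phase. The repeats share the sampling error of $g_k$, so $\hat\zeta_k=\zeta_k-\zeta_k'$, where $\zeta'_k$ is $(v/\sqrt t)$-diffuse. Let $\tilde\pi_k=\tilde g-\nabla F(\tilde x)$ be the snapshot error at step $k$.

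**Step 1: linear responses.** Put $H^j=\nabla^2F(x_{jt})$, and let $\bar\zeta^j$ be the mean of $\zeta$ over $W_j$. For $jt\le T$, let $\delta^j$ be the zero-mean cyclic solution of
$$
\delta^j_{k+1}-\delta^j_k=-\tfrac12\big(H^j\delta^j_k+\zeta_k-\bar\zeta^j\big),\qquad k\in W_j. \tag{6}
$$
For each of the two denoised windows, define the linearized denoising iteration
$$
z^0=0,\qquad z^{l+1}=(1-\gamma)z^l-\tfrac\gamma2D^{-1}\Pi\big(H^jz^l+\hat\zeta+t\zeta^l\big), \tag{7}
$$
and let $\bar z^j$ be the average of $z^0,\dots,z^{J-1}$.

By Lemma 2, equation (6) has a unique solution, and the following event $\mathcal G$ has probability at least $0.99$. Every entry $X$ of $\delta^j$, and of the sequences $z^l$ of window $j$, satisfies
$$
\|X\|\le\epsilon t,\qquad \|(\nabla^2F(x)-H^j)X\|\le\frac{\|x-x_{jt}\|}{4t}\quad\text{for all }x\in\mathbb R^d. \tag{8}
$$
Moreover,
$$
\|\bar\zeta^j\|\le\epsilon,\qquad \|H^j(\delta^j-\bar z^j)_{k^*}\|\le\epsilon . \tag{9}
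$$
Since (8) holds for all $x$ at once, it can be applied at points that depend on the noise.

**Step 2: the shadow path.** Let $\delta_k=\sum_j\omega^j_k\delta^j_k$ and $m_k=x_k-\delta_k$. Let $\bar H_k$ be the average of $\nabla^2F$ over the segment $[m_k,x_k]$, so that $\nabla F(x_k)=\nabla F(m_k)+\bar H_k\delta_k$. The descent update is
$$
x_{k+1}=x_k-\tfrac12\big(\nabla F(x_k)+\zeta_k+\pi_k+\tilde\pi_k\big).
$$
Subtracting the weighted equations (6) cancels $\zeta_k$. This leaves $m_{k+1}=m_k-\frac12(\nabla F(m_k)+R_k)$, where
$$
R_k=\pi_k+\tilde\pi_k+\sum_j\omega^j_k\big[(\bar H_k-H^j)\delta^j_k+\bar\zeta^j\big]+2\sum_j(\omega^j_{k+1}-\omega^j_k)\delta^j_{k+1}.
$$
Both sums run over the two windows containing $k$. Define
$$
\ell_k=\frac1{2t}\sum_{i=(k-2t)_+}^{k-1}\|m_{i+1}-m_i\| .
$$
On $\mathcal G$ we have $\|m_k-x_{jt}\|\le2t\ell_k+\epsilon t$ for $k\in W_j$. Hence (8) and (9) give
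$$
\|R_k\|\le\|\pi_k+\tilde\pi_k\|+\tfrac12\ell_k+6\epsilon .
$$

Fix $k'\le T$, and write $|\cdot|$ for the Euclidean norm of a sequence over $0\le k<k'$. Suppose that $|\pi+\tilde\pi|^2\le100\Delta$. Averaging does not increase this norm, so $|\ell|\le\frac12(|\nabla F(m)|+|R|)$. Therefore
$$
|R|\le\tfrac13|\nabla F(m)|+C\sqrt\Delta .
$$
Smoothness gives $F(m_{k+1})\le F(m_k)-\frac14\|\nabla F(m_k)\|^2+\frac14\|R_k\|^2$. Smoothness and $F\ge0$ also give
$$
F(x+h)\le2F(x)+\|h\|^2, \tag{10}
$$
so $F(m_0)\le4\Delta$. Summing the descent inequality yields
$$
F(m_{k'})+\sum_{k<k'}\big(\|\nabla F(m_k)\|^2+\|m_{k+1}-m_k\|^2\big)\le C\Delta . \tag{11}
$$

**Step 3: the sampling errors.** Let $Y_k=2\|\pi_k\|^2+2\tau\|\tilde\pi_k\|^2\mathbf 1_{\tau\mid k}$. Then $|\pi+\tilde\pi|^2\le\sum_{k<k'}Y_k$. By (4), the mean of $Y_k$ given the past is at most
$$
\bar Y_k=\frac2b\|x_k-x_{\tau\lfloor k/\tau\rfloor}\|^2+\frac2b\big(2F(x_k)+\sigma^2+V^2\big)\mathbf 1_{\tau\mid k}.
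$$
Let $k'$ be the first $k<T$ with $\bar Y_0+\dots+\bar Y_k>\Delta$, and let $k'=T$ if there is none. The event $\{k<k'\}$ is determined before step $k$, so $\mathbb E\sum_{k<k'}Y_k\le\Delta$. Thus $\sum_{k<k'}Y_k\le100\Delta$ with probability at least $0.99$.

On this event and $\mathcal G$, the bound (11) holds for $k'$ and all smaller indices. For $k\le k'$, inequality (10) then gives $F(x_k)\le C\Delta$. Also
$$
\|x_k-x_{\tau\lfloor k/\tau\rfloor}\|^2\le8\epsilon^2t^2+2\tau\sum_{i=(k-\tau)_+}^{k-1}\|m_{i+1}-m_i\|^2 .
$$
If $k'<T$, these bounds and (5) imply
$$
\sum_{k\le k'}\bar Y_k\le\frac{C\Delta}b\Big(t^2+\tau^2+\frac{\Sigma^2}{\epsilon^2\tau}\Big)\le\frac{C\Delta}{C_0}\le\Delta,
$$
contradicting the definition of $k'$. Hence (11) holds with $k'=T$.

The repeated calls do not affect the iterates, so the path $(m_k)$ is independent of $k^*$. By (11) and Markov's inequality, outside a further event of probability $0.01$,
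$$
\|\nabla F(m_{k^*})\|+\ell_{k^*}\le C\epsilon . \tag{12}
$$

**Step 4: the output.** Put $\delta'=\sum_j\omega^j_{k^*}(\delta^j-\bar z^j)_{k^*}$. Then
$$
\hat w=m_{k^*}+\delta'-\sum_j\omega^j_{k^*}(\bar y^j-\bar z^j)_{k^*}.
$$
By Lemma 3 and Markov's inequality, the last sum has norm at most $400\epsilon$ on $\mathcal G$, outside an event of probability $0.01$.

The segment from $m_{k^*}$ to $m_{k^*}+\delta'$ stays within $2t\ell_{k^*}+3\epsilon t$ of $x_{jt}$. Property (8) is preserved under averaging, so it also holds for $\bar z^j_{k^*}$. Integrating the Hessian along the segment and using (8) and (9),
$$
\|\nabla F(m_{k^*}+\delta')-\nabla F(m_{k^*})\|\le\epsilon+2\cdot\frac{2t\ell_{k^*}+3\epsilon t}{4t}\le\ell_{k^*}+3\epsilon .
$$
With (12) and smoothness, this gives $\|\nabla F(\hat w)\|\le C\epsilon$. The failure probabilities sum to less than $0.1$. ∎

### B. Lower bound

**Theorem 2 (Lower bound for every algorithm).** *Let $LN^2\le\Delta$, $\epsilon\le LN$, $\epsilon^2\le cL\Delta$, and $d\ge C(L\Delta/\epsilon^2)^4\log(2+U/\epsilon)$. Consider any algorithm that makes*
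$$
Q\le c\,\frac{\Delta U^2\sqrt{L/N}}{\epsilon^{7/2}}
$$
*exchanges. There is an instance satisfying Assumptions 1–4 on which $\|\nabla F(\hat w)\|>\epsilon$ with probability at least $0.9$. This holds even if all $f_\xi$ equal $f$ and the server is told $\nu$ after each exchange.*

**Remark 2.** We use a randomly rotated chain, following [16], [7], and a Gaussian information bound, as in [12], [13]. The new element is a gate that works despite the smoothing. It compares the squared distance of the received point from the chain with $N^2$. The next direction is revealed only after the current one has been learned to constant accuracy.

*Proof.* Take $w_0=0$. We first work in normalized units, with noise levels $\bar N,\bar U$ and a chain of length $T\ge2$. Notation here and in Lemma 4 is independent of Section III-A.

**Construction.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac1{32}]$ and $0$ on $[\frac1{16},\infty)$. Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi(z)=z$ for $|z|\le\frac12$. For a small constant $c_1$ and a large constant $C_1$, put
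$$
\kappa=\max(1,\bar N),\quad \theta=\frac{c_1}\kappa,\quad \vartheta=\frac\theta{\sqrt T},\quad R=C_1(\sqrt T+\kappa),
$$
$$
\beta(z)=\theta\,\psi(z/\theta),\qquad \alpha(z)=\vartheta^2\psi(z/\vartheta)^2 .
$$
Let $u_1,\dots,u_T$ be a uniformly random orthonormal system. Write $z_j=\langle u_j,x\rangle$, $p_j=\sum_{i<j}(z_i-1)^2$ and $v_k=u_1+\dots+u_k$. For $0\le k\le T$ and a large constant $C_2$, define
$$
q_k(x)=\|x\|^2-\sum_{j\le k}\big(z_j^2-\alpha(z_j)\big),
$$
$$
\Phi_k(z,q)=\sum_{j\le k}\big(\beta(z_j)-z_j\big)-\chi(q)\sum_{j\le k}\beta(z_j)\chi(p_j),
$$
$$
h_k(x)=\tfrac12\|x\|^2+\chi(\|x\|^2/R^2)\,\Phi_k\big(z,q_k(x)-\bar N^2\big)+C_2T .
$$
The hard loss is $h_T$. Assume $d\ge CR^8\log(2+\bar U)$ and $Q\le c_2T\bar U^2/4$ for a small constant $c_2$. We show that the deployed gradient at the output has norm above $1/100$ with probability at least $0.9$.

We use the standard cap bound: if $u$ is uniform on the unit sphere of an $m$-dimensional subspace and $\|x\|\le1$, then $\mathbb P(\langle u,x\rangle\ge a)\le\exp(-ma^2/2)$.

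**An ideal game.** The game keeps a stage $k$, initially $1$. If $k<T$ and the query $x$ satisfies $\|x-v_k\|<\frac12$, the stage increases by one. The query is then answered with $\nabla h_k(x+\nu)+e$ for the current $k$.

Whenever an answer is given in a stage $k<T$, we have $\|x-v_k\|\ge\frac12$. Given the history and $u_1,\dots,u_k$, the remaining directions are uniform in the orthogonal complement.

Except with probability $2\exp(-cd/\kappa^4)$, the component of $\nu$ along $x-v_k$ is at least $-\frac1{32}$ and $\|\nu\|^2\ge\bar N^2-\frac1{32}$. In that case $\|x+\nu-v_k\|^2>\bar N^2+\frac18$. If $\|x+\nu\|\le R$, the cap bound gives $|\langle u_j,x+\nu\rangle|<\vartheta/2$ for all $j>k$, except with probability $2T\exp(-cd/R^6)$. By Lemma 4(b) and a union bound, the ideal game and the real interaction with $h_T$ coincide with probability at least $0.99$.

**Length of a stage.** Let $n_0=\lfloor c_2\bar U^2\rfloor$, and call a stage *short* if it ends after at most $n_0$ answers. Condition on the history and on $u_1,\dots,u_{k-1}$ at the moment stage $k$ begins. Compare two experiments, in which the next $n_0$ answers all use $h_k$ or all use $h_{k-1}$. Record $u_k$, the downlink noises and the answers.

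By Lemma 4(a) and the chain rule, the Kullback–Leibler divergence of the first experiment from the second is at most $Cn_0d/\bar U^2\le Cc_2d$.

Let $\mathcal E$ be the event that one of the first $n_0+1$ queries lies within $\frac12$ of $v_k$. For such a query, $x-v_{k-1}$ makes an angle of at most $30^\circ$ with $u_k$. In the second experiment the queries are independent of $u_k$, so
$$
\mathbb P_2(\mathcal E)\le(n_0+1)\exp(-(d-T)/8)\le\exp(-d/10).
$$
The data-processing inequality now gives
$$
\mathbb P(\text{stage }k\text{ is short})\le\mathbb P_1(\mathcal E)\le\frac{Cc_2d+\log2}{d/10}\le\frac1{100}.
$$

By Markov's inequality, fewer than $T/4$ stages are short with probability at least $0.96$. In that case, reaching stage $T$ would take more than $c_2T\bar U^2/4$ answers, so the game ends in an earlier stage. When it does, the cap bound shows that $\|\hat w\|\le R$ and $\langle u_T,\hat w\rangle\ge\frac12$ hold together with probability at most $0.01$. Lemma 4(c) gives the claim on average over $(u_j)$, and hence for some fixed system.

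**Scaling.** Let $C_3\ge1$ be the constant in Lemma 4(a). Put
$$
g=100\epsilon,\qquad \ell=10C_3\sqrt{gN/L},\qquad T=\Big\lfloor\frac\Delta{C_3g\ell}\Big\rfloor,\qquad f(w)=g\ell\,h_T(w/\ell).
$$
Then $\bar N=N/\ell$ and $\bar U=U/g$. We have $f\ge0$ and $f(0)\le\Delta$. The smoothness constant is $C_3\kappa g/\ell\le L$, because $g\le100LN$.

The hypotheses give $T\ge2$, $T\ge c\Delta\sqrt{L/N}\,\epsilon^{-3/2}$ and $R^2\le CL\Delta/\epsilon^2$. So the conditions on $d$ and $Q$ hold, and the gradient threshold becomes $g/100=\epsilon$. ∎

## IV. Theory Guided SNR Control

As in [1], SNR control means choosing the two noise variances. Below, $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithms of $d$ and $Q$. Guarantees hold with probability $0.9$, and the lower bounds require $d$ to exceed a fixed polynomial in $Q$.

**Corollary 1.** *Fix $L$, $\Delta$ and $\sigma$, and let $Q=rK$ be large.*

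*(i) For constant $U,N>0$, Denoised-SGD attains*
$$
\|\nabla F(\hat w)\|^2=\tilde{\mathcal O}\bigg(\Big(\frac{\Delta(U^2+L^2N^2)\sqrt{L/N}}{Q}\Big)^{4/7}+\Big(\frac{L\Delta\Sigma^{4/3}}Q\Big)^{3/5}+\frac{\Sigma^2}Q\bigg),
$$
*and no algorithm guarantees $o(Q^{-4/7})$.*

*(ii) Let $N^2=\Theta(Q^{-a})$ with $0\le a<\frac12$. The largest uplink variance at which some algorithm guarantees $\|\nabla F(\hat w)\|^2=\mathcal O(Q^{-1/2})$ is*
$$
U^2=\tilde\Theta\big(Q^{(1-2a)/8}\big).
$$

*Proof.* For (i), solve the bounds of Theorems 1 and 2 for $\epsilon$. For (ii), take $\epsilon=\Theta(Q^{-1/4})$, so that $\epsilon\le LN$ for large $Q$. When $U\ge LN$, Term I and the lower bound are both $\tilde\Theta(U^2Q^{7/8+a/4})$. For $U^2\le Q^{1/8}$, Term II is $\mathcal O(Q^{11/12})$. ∎

### A. Implications

For the deployed loss, constant noise on both links already permits a rate faster than $1/\sqrt K$. If $1/\sqrt K$ is the target, the uplink variance may grow like $K^{1/8}$, and no faster.

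Downlink noise also makes uplink noise easier to tolerate, because it smooths the objective. For $\epsilon/L\le N\le U/L$, the leading cost is proportional to $U^2/\sqrt N$. As $a\to\frac12$, the admissible uplink variance becomes constant, and the gap between $\nabla F$ and $\nabla f$ shrinks to the target accuracy. This endpoint is the operating point suggested by (1).

## V. Conclusion

With constant Gaussian noise on both links, the optimal high-dimensional rate for the deployed loss is $K^{-4/7}$, up to logarithms. It is attained by running SGD with small batches and then subtracting the linear response to the channel noise.

The result concerns $F$. For the noise-free loss it gives only $\|\nabla f(\hat w)\|\le C\epsilon+LN$. The model has one gradient per exchange, so the lower bound does not cover local steps or channel coding. The optimal exponent for a noiseless uplink remains open, since Theorem 2 has $U^2$ where Theorem 1 has $U^2+L^2N^2$. We have not evaluated the algorithm experimentally.

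## Appendix: Lemmas and Proofs

Lemmas 1–3 use the normalization $L=1$. We rely on two published inequalities.

**(T1)** [17, Theorem 1.3] The average of $m$ independent, centered, symmetric $d\times d$ matrices of norm at most $2$ has norm at least $\mu$ with probability at most $2d\exp(-m\mu^2/32)$.

**(T2)** [18] If $X$ is $a$-diffuse and $B$ is a fixed matrix, then $\|BX\|\le\frac a{\sqrt d}\big(\|B\|_{\mathrm F}+\|B\|\sqrt{2u}\big)$ with probability at least $1-\exp(-u)$.

The covering argument below combines the ideas of Maurey's empirical method and the dual Sudakov inequality, and is followed by standard chaining (see [19]).

**Lemma 1.** *Fix $x_0\in\mathbb R^d$ and $p\in(0,\frac12]$, and put $\Lambda_p=\log(2d/p)$. If $X$ is $a$-diffuse, then with probability at least $1-p$ we have $\|X\|\le Ca\sqrt{\Lambda_p}$ and*
$$
\big\|(\nabla^2F(x)-\nabla^2F(x_0))X\big\|\le C\Lambda_p^{3/2}\,\frac aN\,\|x-x_0\|\qquad\text{for all }x\in\mathbb R^d .
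$$

*Proof.* The first bound is (T2) with $B=I$. Let $s=N/\sqrt d$ and $P_x=\mathcal N(x,s^2I)$. The Hessian $\mathsf H$ of $f$ exists almost everywhere, is symmetric, and has norm at most $1$. Moreover, $\nabla^2F(x)=\int\mathsf H\,dP_x$.

*Frobenius bound.* Let $Z\sim\mathcal N(0,I)$. By symmetry of third derivatives and Gaussian integration by parts, the derivative of $\nabla^2F$ in direction $h$ has entries $s^{-1}\mathbb E[(\mathsf H(x+sZ)h)_iZ_j]$. Bessel's inequality in $j$ bounds the sum of their squares by $s^{-2}\mathbb E\|\mathsf Hh\|^2\le\|h\|^2/s^2$. Hence
$$
\|\nabla^2F(x)-\nabla^2F(x_0)\|_{\mathrm F}\le\|x-x_0\|/s . \tag{13}
$$

*Covering bound.* For $k\ge2$, let $\mathcal C_k$ be the set of matrices $\int\mathsf H\phi\,dP_{x_0}$, where $\phi$ is a probability density with respect to $P_{x_0}$ and $\int\phi^2dP_{x_0}\le\exp(k)$. Fix $\mu\in(0,1]$ and put $m=\lceil32\mu^{-2}\log(4d)\rceil$.

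For $B\in\mathcal C_k$, let $\mathcal A_B$ be the set of $m$-tuples of points on which the average of $\mathsf H$ is within $\mu$ of $B$. By (T1), this set has probability at least $\frac12$ under $(\phi P_{x_0})^{\otimes m}$. By Cauchy–Schwarz, it has probability at least $\frac14\exp(-mk)$ under $P_{x_0}^{\otimes m}$.

Matrices more than $2\mu$ apart have disjoint sets $\mathcal A_B$. A family of such matrices therefore has at most $4\exp(mk)$ members. It follows that, for each $i\ge0$, the set
$$
\mathcal M_k=\{B\in\mathcal C_k-\mathcal C_k:\ \|B\|_{\mathrm F}^2\le k\}
$$
contains a $2^{-i}$-net in operator norm with at most $\exp(C4^ik\Lambda_p)$ elements.

*Chaining.* For $B\in\mathcal M_k$, let $B_i$ be a nearest net point for $0\le i\le i_{\max}=\lceil\log_2\sqrt d\rceil$, and let $B_{-1}=0$. Each link $B_i-B_{i-1}$ has Frobenius norm at most $2\sqrt k$ and operator norm at most $3\cdot2^{-i}$.

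Apply (T2) to all possible links with $u=C'4^ik\Lambda_p$, for a large constant $C'$. The failure probabilities sum to at most $p/2$ over all links, all $i$, and all $k\in\{2,4,8,\dots\}$. Outside this event, each link contributes at most $Ca\sqrt{k\Lambda_p/d}$. The remainder $B-B_{i_{\max}}$ contributes at most $\|X\|/\sqrt d$. So, for all these $k$,
$$
\sup_{B\in\mathcal M_k}\|BX\|\le Ca\Lambda_p^{3/2}\sqrt{k/d}. \tag{14}
$$

*Conclusion.* Let $\rho=\|x-x_0\|/s$ and $B=\nabla^2F(x)-\nabla^2F(x_0)$. The density $\phi=dP_x/dP_{x_0}$ has second moment $\exp(\rho^2)$.

If $\rho\ge1$, then (13) gives $B\in\mathcal M_k$ for some power of two $k$ with $2\le k\le2\rho^2$.

If $0<\rho<1$, the function $\varphi=(\phi-1)/\rho$ has mean zero and second moment at most $2$. Its positive and negative parts have a common mean $c'\le1$. The functions $\varphi_\pm+1-c'$ are densities with second moment at most $(1+\sqrt2)^2<\exp(2)$, and their difference is $\varphi$. Hence $B/\rho\in\mathcal M_2$.

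In both cases (14) gives the claim, since $\rho/\sqrt d=\|x-x_0\|/N$. ∎

**Lemma 2.** *Equation (6) has a unique zero-mean solution. For large $C_0$, the event $\mathcal G$ has probability at least $0.99$.*

*Proof.* Fix $j$. Condition on $k^*$ and on the history before step $\max(jt,0)$, so that $H=H^j$ is fixed. Put $A=D+\frac12H$.

Each operator below is a cyclic convolution whose coefficients are functions of $H$. On the Fourier mode $(\lambda^k)_k$, where $\lambda^{2t}=1$ and $\lambda\ne1$, and on an eigenvector of $H$ with eigenvalue $h\in[-1,1]$, it acts by a scalar symbol. The symbol of $D$ is $\lambda-1$. The symbol of $A$ is $(\lambda-1)S$, where $S=1+\frac h{2(\lambda-1)}$. We have
$$
\operatorname{Re}\frac1{\lambda-1}=-\frac12,\qquad |\lambda-1|\ge\frac2t,\qquad \frac1{2t}\sum_{\lambda\ne1}|\lambda-1|^{-2}\le t .
$$
Hence $\operatorname{Re}S\ge\frac34$ and $|S|\le1+\frac t4$. In particular, $A$ is invertible on zero-mean sequences, and $\delta^j=-\frac12A^{-1}\Pi\zeta$. Also
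$$
|1-\gamma S|^2\le1-\tfrac32\gamma+\gamma^2(1+t/4)^2\le1-\gamma . \tag{15}
$$

Suppose each $X_i$ is $a_i$-diffuse given its predecessors, and the $B_i$ are fixed symmetric matrices. By the tower property, $\sum_iB_iX_i$ is $\|\sum_ia_i^2B_i^2\|^{1/2}$-diffuse. Now pass a sequence of $a$-diffuse errors through $\Pi$ and an operator with symbol $\phi$. By Parseval's identity, it contributes at most
$$
a^2\max_h\frac1{2t}\sum_{\lambda\ne1}|\phi(\lambda,h)|^2
$$
to the squared parameter of each output entry. Contributions of different error sequences add.

Consequently $\delta^j_k$ is $Cv\sqrt t$-diffuse, and $\bar\zeta^j$ is $(v/\sqrt t)$-diffuse.

The recursion (7) has multiplier $1-\gamma S$. By (15), the symbol taking $\hat\zeta$ to $z^l$ has modulus at most $|\lambda-1|^{-1}$. The squared moduli of the symbols taking $\zeta^0,\dots,\zeta^{l-1}$ to $z^l$ sum to at most $\gamma t^2|\lambda-1|^{-2}\le|\lambda-1|^{-2}$. So $z^l_k$ is also $Cv\sqrt t$-diffuse.

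Summing (7) over $l$ and using $\gamma J=t$ gives
$$
A(\delta^j-\bar z^j)=\frac12\Pi\Big(\frac tJ\sum_{l<J}\zeta^l-\zeta'\Big)+\frac1tDz^J .
$$
The symbol of $HA^{-1}$ is $2(1-1/S)$, which is bounded by $5$. The three terms on the right therefore contribute at most $Ct^2v^2/J$, $Cv^2/t$ and $Cv^2/t^2$ to the squared parameter of $H(\delta^j-\bar z^j)_{k^*}$. This vector is thus $(Cv/\sqrt t)$-diffuse.

The conditions (8) and (9) involve at most $C(T+t^4)\le CT$ vectors. Apply Lemma 1 to each, with $x_0=x_{jt}$ and $p=c/T$. Since $v\le C\epsilon\sqrt{t/(C_0\Lambda^3)}$ and $\epsilon t/N\le1/t$, all the bounds hold for large $C_0$. ∎

The next lemma compares the denoising iteration with its linearization. Their difference is not diffuse, so Lemma 1 does not control it. It stays small because a gradient field does no work around a closed loop.

**Lemma 3.** *For each denoised window, $\mathbb E\big[\|(\bar y^j-\bar z^j)_{k^*}\|\,\mathbf 1_{\mathcal G}\big]\le4\epsilon$.*

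*Proof.* Use the inner product $\langle u,u'\rangle_W=\frac1{2t}\sum_k\langle u_k,u'_k\rangle$. Every zero-mean sequence satisfies
$$
\|u\|_W\le\tfrac t2\|Du\|_W,\qquad \max_k\|u_k\|\le2t\|Du\|_W . \tag{16}
$$
Let $G(y)=t[\nabla F(x_{jt}+y/t)-\nabla F(x_{jt})]$, applied entrywise to sequences. Then $G(0)=0$, and $G$ is the gradient of a $1$-smooth function $\Psi$. Summing the inequality
$$
\Psi(u_{k+1})-\Psi(u_k)\le\langle G(u_k),(Du)_k\rangle+\tfrac12\|(Du)_k\|^2
$$
around the cycle gives $\langle\Pi G(u),Du\rangle_W\ge-\frac12\|Du\|_W^2$. By (16), $\|G(u)\|_W\le\frac t2\|Du\|_W$. The computation in (15) then yields
$$
\big\|(1-\gamma)Du-\tfrac\gamma2\Pi G(u)\big\|_W\le(1-\tfrac\gamma2)\|Du\|_W . \tag{17}
$$

Put $u^l=y^l-z^l$ and $E_l=\|Du^l\|_W$. Since $\hat G=G(y^l)+t\pi^l+t\zeta^l$, subtracting (7) from the denoising update gives
$$
Du^{l+1}=(1-\gamma)Du^l-\tfrac\gamma2\Pi\big(G(u^l)+\rho^l+t\pi^l\big),
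$$
where
$$
\rho^l_k=\int_0^1\Big(\nabla^2F\big(x_{jt}+(u^l_k+sz^l_k)/t\big)-H^j\Big)z^l_k\,ds .
$$
Let $I_l$ be the indicator that all entries of $z^0,\dots,z^l$ satisfy (8). It is determined before sweep $l$. When $I_l=1$, we have $\|\rho^l_k\|\le(\|u^l_k\|+\epsilon t)/(4t^2)$, so $\|\rho^l\|_W\le E_l/8+\epsilon/(4t)$.

By (17), the conditional mean of $Du^{l+1}$ then has norm at most $(1-\frac\gamma4)E_l+\frac\gamma4\cdot\frac\epsilon t$. Since $b\ge t^2$, its conditional variance is at most
$$
\frac{\gamma^2}{4b}\|y^l\|_W^2\le\frac{\gamma^2t^2}{4b}\Big(2\epsilon^2+\frac{E_l^2}2\Big)\le\frac\gamma8\Big(E_l^2+\frac{\epsilon^2}{t^2}\Big).
$$
Convexity of the square and $I_{l+1}\le I_l$ give
$$
\mathbb E[E_{l+1}^2I_{l+1}]\le\Big(1-\frac\gamma8\Big)\mathbb E[E_l^2I_l]+\frac{3\gamma}8\cdot\frac{\epsilon^2}{t^2}.
$$
As $E_0=0$, we obtain $\mathbb E[E_l^2I_l]\le3\epsilon^2/t^2$ for all $l$. The claim follows from (16) by averaging over $l$. ∎

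**Lemma 4.** *The functions in the proof of Theorem 2 have the following properties.*

*(a) The function $h_T$ is non-negative and $C_3\kappa$-smooth, and $h_T(0)\le C_3T$. Moreover, $\|\nabla h_k-\nabla h_{k-1}\|\le C$ everywhere.*

*(b) We have $\nabla h_T(x)=\nabla h_k(x)$ if $\|x\|>R$. The same holds if $|z_j|<\vartheta/2$ for all $j>k$ and $\|x-v_k\|^2>\bar N^2+\frac18$.*

*(c) Let $d\ge CR^8$. If $\|\mathbb E\nabla h_T(x+\nu)\|\le\frac1{100}$, then $\|x\|\le R$ and $z_T\ge\frac12$.*

*Proof.* (a) Put $\Gamma_k=\sum_{j\le k}\beta(z_j)\chi(p_j)$. Its terms have disjoint supports, because term $j$ requires $|z_j|\le\theta$ and every later term requires $|z_j-1|\le\frac14$. Hence
$$
|\Gamma_k|\le C\theta,\qquad \|\nabla\Gamma_k\|\le C,\qquad \|\nabla^2\Gamma_k\|\le C/\theta .
$$
Let $P_k$ project onto the orthogonal complement of $u_1,\dots,u_k$. Then $q_k=\|P_kx\|^2+\sum_{j\le k}\alpha(z_j)$. The last sum lies in $[0,C\theta^2]$, and its gradient and Hessian are bounded by $C\theta$ and $C$. On the support of $\chi(q_k-\bar N^2)$ we have $\|P_kx\|\le2\kappa$. So this factor has gradient at most $C\kappa$ and Hessian at most $C\kappa^2$.

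Let $\Omega_k(x)=\Phi_k(z,q_k(x)-\bar N^2)$. Since $\theta\kappa\le1$, the product rule gives
$$
\Omega_k(0)=0,\quad \|\nabla\Omega_k\|\le C\sqrt T,\quad \|\nabla(\Omega_k-\Omega_{k-1})\|\le C,\quad \|\nabla^2\Omega_k\|\le C/\theta .
$$
If a function is $M$-Lipschitz and vanishes at $0$, multiplying it by $\chi(\|x\|^2/R^2)$ gives a $CM$-Lipschitz function and adds at most $CM/R$ to its Hessian bound. This proves the derivative bounds. Finally, $h_T\ge\frac12\|x\|^2-C\sqrt T\|x\|+C_2T\ge0$ for large $C_2$.

(b) For $\|x\|>R$, both gradients equal $x$. The second set of conditions is open, so it suffices to show that $h_T=h_k$ on it.

For $j>k$ we have $\beta(z_j)=z_j$ and $\alpha(z_j)=z_j^2$, so $q_T=q_k$. For $j>k+1$ we have $p_j\ge(z_{k+1}-1)^2>\frac1{16}$, so $\chi(p_j)=0$. If $\chi(p_{k+1})\chi(q_k-\bar N^2)$ were non-zero, then
$$
\|x-v_k\|^2=p_{k+1}+\|P_kx\|^2\le p_{k+1}+q_k<\bar N^2+\tfrac18,
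$$
contrary to the hypothesis. So all terms with $j>k$ vanish.

(c) Since $\|\nabla h_T(y)-y\|\le C\sqrt T$ for all $y$, the hypothesis gives $\|x\|\le R/20$ for large $C_1$. Put $y=x+\nu$. By Chebyshev's inequality, the cutoff equals $1$ near $y$ except with probability $C/d$. Removing the cutoff therefore changes $\mathbb E\nabla h_T(y)$ by at most $C\sqrt T/d$.

Write $\Phi=\Phi_T$ and $P=P_T$. Then
$$
\nabla\Omega_T(y)=\sum_j\big(\partial_j\Phi+\alpha'(z_j(y))\,\partial_q\Phi\big)u_j+2\,\partial_q\Phi\,Py,
$$
with the derivatives of $\Phi$ evaluated at $(z(y),q_T(y)-\bar N^2)$. This argument is within $CR^2/\sqrt d$ of $(z(x),q_T(x))$ in root mean square. Indeed, $\mathbb E\|z(\nu)\|^2=\bar N^2T/d$, and
$$
\|Py\|^2-\bar N^2-\|Px\|^2=2\langle Px,\nu\rangle+(\|\nu\|^2-\bar N^2)-\|z(\nu)\|^2,
$$
where each term on the right has second moment at most $CR^4/d$.

Now $\nabla\Phi$ is $(C/\theta)$-Lipschitz, $|\partial_q\Phi|\le C\theta$, and $\mathbb E\,Py=Px$. Differentiating the factors $\chi(p_j)$ contributes a vector of norm at most $C\theta$. Therefore
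$$
\mathbb E\nabla h_T(y)=\sum_jg_ju_j+(1+\mathcal O(\theta))Px+\mathcal O\Big(\theta+\frac{R^3}{\theta\sqrt d}\Big),
$$
where
$$
g_j=z_j-1+\beta'(z_j)\big[1-\chi(p_j)\chi(q_T(x))\big]
$$
and all quantities are evaluated at $x$.

Choose $c_1$ small, and then $d\ge CR^8$ large enough that the error term has norm at most $\frac1{100}$. The hypothesis then gives $\sum_jg_j^2\le50^{-2}$ and $\|Px\|\le\frac1{25}$. Hence $q_T(x)\le\frac1{32}$.

Suppose that $|z_j|\le\theta$ for some $j$, and take the first such index. For $i<j$ we have $g_i=z_i-1$, so $p_j\le\frac1{32}$. Then $g_j=z_j-1\le-\frac12$, a contradiction. Thus $|z_T|>\theta$, so $g_T=z_T-1$ and $z_T\ge\frac12$. ∎
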